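# Audit-and-Restart: Minimax Deployment Monitoring Under Every Drift Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking the accuracy of a deployed model requires expert labels, and the right number of labels depends on a drift that is rarely known. Ginart, Zhang and Zou (2022) obtained a long-run combined labeling and monitoring loss of $\widetilde O(\Delta^{1/4})$ with policies tuned to a known drift speed $\Delta$. We give a policy that knows only the price $c$ of a label and is minimax optimal up to a constant factor, at every horizon and for every modulus of continuity of the drift. The modulus may vary in time and permit jumps. For $\Delta$-Lipschitz drift over $T$ rounds, the minimax loss has exact order $\min\{1,(c\Delta)^{1/4}+\Delta^{1/3}+(c/T)^{1/3}+T^{-1/2}\}$. The upper bounds follow from an oracle inequality with no logarithmic factor, which also lets the policy exploit a label-free accuracy forecast wherever that forecast is useful.

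## 1 INTRODUCTION

A model can lose accuracy in deployment without any visible change in its inputs, so a reliable monitor must keep buying labels. Ginart et al. (2022) formalized this trade-off. Their main result, Theorem 4.1, concerns distributions that move by at most $\Delta$ per round. It gives a long-run loss of $\widetilde O(\Delta^{1/4})$ for periodic querying and for their policy MLDemon, and states a lower bound of $\Omega(\Delta^{1/4})$. They ask whether the logarithmic gap can be closed.

A larger difficulty is that both policies are tuned to $\Delta$. A real deployment may be quiet for months, drift quickly for a week, and then jump. To spend labels well, a monitor must learn the local speed of the drift from the same labels it is trying to save. We show that this costs only a constant factor.

**Contributions.**

**(1)** We determine the finite-horizon minimax loss, up to constants, for every drift modulus and every label price. The Lipschitz case closes the logarithmic gap.

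**(2)** We give one policy, Audit-and-Restart (AR), that attains all these rates without knowing the modulus or the horizon. The matching lower bound holds for policies that know both.

**(3)** We bound the loss of AR on each individual accuracy sequence. The bound improves on the worst case when drift is intermittent, when it is a random walk, and when a forecast explains most of it.

## 2 PROBLEM FORMULATION

A model $f:\mathcal X\to\{0,1\}$ and distributions $P=(P_t)_{t\le T}$ are fixed in advance. The pairs $(X_t,Y_t)\sim P_t$ are independent, with $Y_t\in\{0,1\}$. Let $C_t=\mathbf 1\{f(X_t)=Y_t\}$ and $\mu_t=\mathbb EC_t$. In round $t$, a possibly randomized policy sees $X_t$, reports $\hat\mu_t$, and chooses $a_t\in\{0,1\}$. It sees $Y_t$ only if $a_t=1$. For a price $c\ge0$, the loss is
$$\mathcal L=cQ+R,\qquad Q=\frac1T\sum_t a_t,\qquad R=\frac1T\sum_t r_t .$$

The **MAE risk** uses $r_t=|\hat\mu_t-\mu_t|$. The **hinge risk** with threshold $\rho\in(0,1)$ uses $r_t=|\mu_t-\rho|$ if exactly one of $\mu_t,\hat\mu_t$ is at least $\rho$, and $r_t=0$ otherwise. (Ties must be assigned to a side, or reporting $\rho$ would be free.) Hinge risk never exceeds MAE risk. Put $\gamma=1/2$ for MAE and $\gamma=\min\{\rho,1-\rho\}$ for hinge risk.

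**Assumption on Distributional Drift.** We allow the limit on drift to depend on both the position and the length of a time window.

**Definition 2.1.** A *drift modulus* is a pseudometric $d$ on $[T]$ such that $d(s',t')\le d(s,t)$ whenever $s\le s'\le t'\le t$. We write
$$\mathbf{Lip}(d)=\{P: d_{\rm TV}(P_s,P_t)\le d(s,t)\text{ for all }s,t\},$$
and $d(I)=d(\min I,\max I)$ for an interval $I$.

The class $\mathbf{Lip}(\Delta)$ of Ginart et al. has $d(s,t)=\Delta|s-t|$. Other examples are Hölder drift, $\Delta|s-t|^\beta$ with $0<\beta\le1$, and a time-varying speed limit, $\sum_{s<u\le t}\Delta_u$. The latter includes abrupt changes.

**Label-Free Forecasts.** Policies may use any detector computed from the features. In addition, AR accepts an optional forecast $G_t\in[0,1]$ of $\mu_t$, revealed at the start of round $t$. We treat $G$ as a fixed sequence and assume nothing about its quality. By conditioning, this covers forecasts computed from an independent unlabeled stream. When there is no forecast, set $G\equiv0$.

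**Cost of an Interval.** For $\ell\ge1$, define
$$\varepsilon(\ell)=\min\Big\{1,\max\big\{\ell^{-1/2},(c/\ell)^{1/3}\big\}\Big\},\qquad w(\ell)=\ell\,\varepsilon(\ell).$$
Informally, $w(\ell)$ is the cost of monitoring an unknown constant for $\ell$ rounds. It balances the price $cn$ of $n\le\ell$ labels against a total error of $\ell/\sqrt n$. For $\lambda\ge1$,
$$\varepsilon(\ell)/\sqrt\lambda\le\varepsilon(\lambda\ell)\le\varepsilon(\ell),\qquad w(\ell)\ge\sqrt\ell. \tag{1}$$
In particular, $w$ is increasing and subadditive. Throughout, $O(\cdot)$ and $\asymp$ hide absolute constants unless stated otherwise.

## 3 ALGORITHM

AR works in *runs*. A run consists of *stages* $k=0,1,\dots$ of planned length $2^k$. Each stage uses estimates formed in the preceding stage and audits them at random times.

**Parameters.** Let $\varepsilon_k=\varepsilon(2^k)$ and $w_k=w(2^k)$. Let $n_k$ be the largest power of two not exceeding $\varepsilon_k^{-2}$, and let $p_k=n_k/2^k\le1$. A stage is *idle* if $2^k<c$, in which case $\varepsilon_k=n_k=1$. For $0\le j\le\log_2n_k$, cut the planned stage into $2^j/p_k$ consecutive intervals of length $n_k2^{-j}$. These are the *blocks of depth $j$*.

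**Candidates.** There are two candidate estimates, $mG_t+x^m$ for $m\in\{0,1\}$. One ignores the forecast and the other corrects it by an offset. Write $C^m_t=C_t-mG_t$ and $\mu^m_t=\mu_t-mG_t$.

**Audit Statistic.** For a sequence $v$ and a block $J$, let
$$\|v\|_J=\max_{a\in\mathbb R}\Big|\sum_{t\in J:\,G_t\ge a}v_t-\sum_{t\in J:\,G_t<a}v_t\Big|.$$
When $G\equiv0$, this is $|\sum_Jv_t|$. For a block $B$ of depth $j$, let
$$D_B(v)=\max_{\mathcal J}\sum_{J\in\mathcal J}\Big(\|v\|_J-5\sqrt{|J|}\Big),\qquad \theta_B=48\sqrt{(j+1)|B|},$$
where $\mathcal J$ ranges over the partitions of $B$ into blocks.

> **Algorithm 1: Audit-and-Restart.** Input: the price $c$.
>
> 1. Start a run: set $k=0$ and $x^0=x^1=0$.
> 2. Start stage $k$ with both candidates live. Unless the stage is idle, *sample* each planned round with probability $p_k$ and *mark* each depth-$j$ block with probability $p_k2^{-j/4}$, all independently.
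> 3. In each round $t$ of the stage:
>    - Report $mG_t+x^m$, clipped to $[0,1]$, for the smallest live $m$.
>    - Query if $t$ is sampled or lies in a marked block.
>    - For each marked block $B$ ending at $t$, reject every $m$ with $D_B(C^m-x^m)>\theta_B$.
>    - If neither candidate is live, go to step 1 for the next round.
> 4. Set $x^m$ to $n_k^{-1}\sum_{t\text{ sampled}}C^m_t$, clipped to $[-1,1]$, for both $m$. Increase $k$ by one and go to step 2.

Two features remove the logarithms. First, $D_B$ detects absolute error even when positive and negative errors cancel over $B$, yet its noise level is only $O(\sqrt{|B|})$. Second, the thresholds do not grow with time, so false restarts are permitted. We show that they account for at most a fixed fraction of the expected cost of all stages, and can therefore be absorbed.

## 4 THEORETICAL ANALYSIS

Proofs are deferred to the appendix. Every statement applies to both risks. We write $A=2.5\cdot10^5$, a constant that we have not optimized.

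**Minimax Analysis.** With $\mathcal I$ ranging over the partitions of $[T]$ into intervals, define
$$\Phi(d)=\min_{\mathcal I}\sum_{I\in\mathcal I}\big(w(|I|)+|I|\,d(I)\big).$$

**Theorem 4.1.** *For every $c\ge0$, horizon $T$, model $f$ and drift modulus $d$:*

*(i) AR, with any forecast sequence, satisfies*
$$\sup_{P\in\mathbf{Lip}(d)}\mathbb E_P\mathcal L\le A\,\frac{\Phi(d)}T .$$

*(ii) Every policy, even one that knows $d$ and $T$ and uses any feature-based detector, satisfies*
$$\sup_{P\in\mathbf{Lip}(d)}\mathbb E_P\mathcal L\ge\frac{\gamma}{1920}\,\frac{\Phi(d)}T .$$

*(iii) If $d(s,t)=\Delta|s-t|^\beta$ with $0<\beta\le1$, then $\Phi(d)/T\asymp\Gamma_\beta(\Delta)$, where*
$$\Gamma_\beta(\Delta)=\min\Big\{1,\ (c^\beta\Delta)^{\frac1{3\beta+1}}+\Delta^{\frac1{2\beta+1}}+(c/T)^{1/3}+T^{-1/2}\Big\}.$$

The regime of Ginart et al. has $\beta=1$, fixed $c>0$ and $\rho$, and $T\to\infty$ followed by $\Delta\to0$. There the minimax loss is $\Theta(\Delta^{1/4})$, and AR attains it without knowing $\Delta$. They also give the policy the initial accuracy, which does not change this conclusion (Remark A.5). Their lower-bound argument lets the estimator see every label, so we give a separate proof that accounts for the number of queries.

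The theorem also settles the trade-off in their Lemma 4.2.

**Corollary 4.2.** *Let $0<\Delta^{1/3}\le\epsilon\le1$ and $T\ge\epsilon/\Delta$. On $\mathbf{Lip}(\Delta)$, AR with $c=\epsilon^4/\Delta$ has $\mathbb ER=O(\epsilon)$ and $\mathbb EQ=O(\Delta/\epsilon^3)$. Conversely, there is $\kappa>0$, depending only on $\gamma$, such that every policy with worst-case expected risk at most $\epsilon\le\kappa$ has worst-case expected query rate at least $\kappa^4\Delta/\epsilon^3$.*

**Optimistic Analysis.** Part (i) comes from a bound that needs no assumption on the drift. Let $\bar\mu^m_I$ be the average of $\mu^m_t$ over $I$, and define
$$\sigma_I=\min_{m\in\{0,1\}}\Big(\frac1{|I|}\sum_{t\in I}(\mu^m_t-\bar\mu^m_I)^2\Big)^{1/2}.$$
Thus $\sigma_I$ is small if either the accuracy or the forecast error is nearly constant on $I$.

**Theorem 4.3.** *For every $c\ge0$, $T$, $P$ and $G$, AR satisfies*
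$$\mathbb E_P\mathcal L\le\frac AT\min_{\mathcal I}\sum_{I\in\mathcal I}\big(w(|I|)+|I|\,\sigma_I\big).$$

The minimum chooses the partition in hindsight and decides separately on each interval whether to use the forecast.

**Corollary 4.4.** *AR has the following guarantees.*

*(i) If $\sum_t|\mu_{t+1}-\mu_t|\le\Delta T$, then $\mathbb E\mathcal L=O(\Gamma_1(\Delta))$.*

*(ii) If $\mu$ is $\Delta$-Lipschitz on an interval of length $\alpha T$ and constant on each side of it, then $\mathbb E\mathcal L=O(\alpha\Gamma_1(\Delta)+\varepsilon(T))$.*

*(iii) If $\mu$ is $\Delta$-Lipschitz and $\mu-G$ is $\Delta'$-Lipschitz, then $\mathbb E\mathcal L=O(\Gamma_1(\min\{\Delta,\Delta'\}))$.*

*The rates in (i) and (iii) are minimax optimal over their classes, up to a factor depending only on $\gamma$.*

In (ii), the term $(c\Delta)^{1/4}$ is multiplied by $\alpha$, whereas a bound through total variation alone would give $\alpha^{1/4}$. In (iii), a good forecast improves the order of the loss, while a misleading one leaves the worst-case guarantee intact.

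**Average-Case Analysis.** Ginart et al. also study a random walk, for which the proof of their Theorem 4.4 gives loss $\widetilde O(\Delta^{1/3})$ under hinge risk. AR improves the exponent, even under MAE.

**Corollary 4.5.** *Let $\mu_t$ be $\mu_{t-1}+\zeta_t$ clipped to $[0,1]$, with the $\zeta_t$ independent and uniform on $[-\Delta,\Delta]$. Then AR has $\mathbb E\mathcal L=O(\Gamma_{1/2}(\Delta))$. For $c,\Delta\le1$, its long-run loss is $O(\Delta^{2/5})$.*

## 5 DISCUSSION

**Related Works.** The formulation and the exponent $1/4$ are due to Ginart et al. (2022), whose theorem is the closest earlier result. Later work on monitoring combines label-free estimates with a limited supply of labels (Koebler et al., 2025; Zhang et al., 2026). We know of no later improvement of their minimax theorem.

Random exploration at many time scales, followed by restarts, comes from non-stationary bandits (Auer et al., 2019; Chen et al., 2019; Wei and Luo, 2021). Suk and Kpotufe (2022) restart once every arm has been rejected and bound regret by a sum over phases. Suk (2024) deduces adaptation to Hölder drift from that bound. AR borrows this architecture. Those bounds contain logarithmic factors, and they concern differences of mean rewards, which can be estimated without bias. The absolute error $|\hat\mu_t-\mu_t|$ cannot, which is why we need the statistic $D_B$.

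When every observation is free, adaptation to unknown drift has been studied by Mazzetto and Upfal (2023) and Han et al. (2024). For squared error, Baby and Wang (2019) treat bounded variation, and Chatterjee and Goswami (2022) prove oracle inequalities over partitions, both up to logarithms. Gafni et al. (2026) show that a logarithm is necessary for squared error with change points. These works do not choose a labeling rate.

Our audit combines penalized dyadic partitions (Donoho, 1997), scale-dependent thresholds (Dümbgen and Spokoiny, 2001), and comparison of two candidates on the set where one exceeds the other (Yatracos, 1985). The lower bound uses Assouad's method (see Yu, 1997).

**Limitations.** The constants are far too large for direct use, and we report no experiments. The guarantees hold in expectation, for drift that does not react to the policy. The forecast results require independence from the monitored stream, so they are not comparable with results under the linear detection condition of Ginart et al.

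**Conclusion & Future Directions.** Knowing the drift modulus in advance improves the worst-case monitoring loss by at most a constant factor. It remains open to find sharp constants and to handle forecasts computed from the monitored stream itself.

## APPENDIX A: MATHEMATICAL DETAILS AND PROOFS

### A.1 Definitions & Notation

It suffices to prove the upper bounds for MAE. Put $\xi_t=C_t-\mu_t$. Set $P_t=P_T$ and $G_t=G_T$ for $t>T$, so that outcomes are defined on every planned stage. A *realized* stage or run consists of the rounds actually spent in it up to time $T$.

Conditionally on the history before a stage, its index, planned interval and offsets are fixed. Its coins and the outcomes on its planned interval are then mutually independent. All probability statements about a single stage use this conditioning.

From (1) and $\varepsilon_k^{-2}/2<n_k\le\varepsilon_k^{-2}$, we have
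$$n_k\le2n_{k-1},\qquad \sqrt2\,w_{k-1}\le w_k\le2w_{k-1},\qquad \frac{\sqrt{n_k}}{p_k}\le\sqrt2\,w_k,\qquad w_kp_k\le\frac1{\varepsilon_k}. \tag{2}$$
A non-idle stage has $c\le2^k\varepsilon_k^3$, and hence $cn_k\le w_k$. We also use the numerical bounds
$$\sum_{j\ge0}2^{-j/4}\le7,\qquad \sum_{j\ge0}\sqrt{j+1}\,2^{-j/4}\le16 .$$

Fix a partition $\mathcal I$ attaining the minimum in Theorem 4.3, and let $\Psi$ be the minimum value. For $I\in\mathcal I$, let $m_I$ attain the minimum defining $\sigma_I$, and put $b_I=\bar\mu_I^{m_I}$. For $t\in I$, let
$$e_t=\mu_t^{m_I}-b_I,\qquad q_t=e_t^2/\sigma_I,$$
with $q_t=0$ if $\sigma_I=0$. Then
$$\sum_{t\in I}|e_t|\le|I|\sigma_I=\sum_{t\in I}q_t. \tag{3}$$

Finally, let $W$ be the sum of $w_k$ over all stages begun by time $T$. We will bound the loss in terms of $W$, and then $W$ in terms of $\Psi$.

### A.2 Preliminary Results

We use two standard bounded-difference inequalities (Boucheron et al., 2013, Corollary 3.2 and Theorem 6.2). Suppose that $Z$ is a function of $b$ independent variables and that changing any one of them changes $Z$ by at most $1$. Then $\operatorname{Var}Z\le b/4$, and $\Pr(Z-\mathbb EZ>z\sqrt b)\le e^{-2z^2}$ for $z\ge0$.

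**Lemma A.1 (Audits).** *Let $B$ be a block of length $b$.*

*(a) For all $u,v$, we have $|D_B(u)-D_B(v)|\le\sum_{t\in B}|u_t-v_t|$.*

*(b) For $z\ge0$, we have $\Pr(D_B(\xi)>z\sqrt b)\le e^{-2z^2}$.*

*(c) If $v$ is fixed and $D_B(v)>\theta_B+\sqrt b$, then $\Pr(D_B(v+\xi)>\theta_B)\ge3/4$.*

*Proof.* The function $D_B(v)$ is a maximum of finitely many functions of the form $\sum_Bs_tv_t-\text{constant}$, with $s_t\in\{-1,1\}$. This proves (a). Taking the signs that are optimal for $v$ gives $D_B(v+\xi)\ge D_B(v)+\sum_Bs_t\xi_t$. The last sum has mean zero and variance at most $b/4$, so Chebyshev's inequality proves (c).

For (b), order the rounds of $B$ by $G_t$. Each signed sum in $\|\xi\|_B$ is the total of the $\xi_t$ minus twice a partial sum in this order. Doob's $L^2$ inequality gives
$$\mathbb E\|\xi\|_B\le\tfrac12\sqrt b+2\sqrt b=\tfrac52\sqrt b .$$

We claim that $\mathbb ED_B(\xi)\le-2\sqrt b$. This is immediate for $b=1$. For $b>1$, let $B',B''$ be the halves of $B$. Then $D_B(\xi)=\max\{Z_1,Z_2\}$, where
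$$Z_1=\|\xi\|_B-5\sqrt b,\qquad Z_2=D_{B'}(\xi)+D_{B''}(\xi).$$
We have $\mathbb EZ_1\le-\frac52\sqrt b$. By induction, $\mathbb EZ_2\le-2\sqrt{2b}\le-\frac52\sqrt b$. Both variables have variance at most $b/4$. Therefore
$$\mathbb E\max\{Z_1,Z_2\}\le-\tfrac52\sqrt b+\tfrac12\mathbb E\big|(Z_1-\mathbb EZ_1)-(Z_2-\mathbb EZ_2)\big|\le-2\sqrt b .$$
This proves the claim, and the bounded-difference tail bound gives (b). ∎

**Lemma A.2 (Offsets).** *Consider a stage with index $k$ and planned interval $S$. Let $y^m$ be the offset that step 4 would compute from all of $S$. Then $\mathbb E(y^m-\bar\mu_S^m)^2\le1/n_k$.*

*Proof.* In an idle stage, $y^m=0$, $n_k=1$ and $|\bar\mu^m_S|\le1$. Otherwise, the unclipped estimate has mean $\bar\mu_S^m$. Since $|C_t^m|\le1$, its variance is at most $2^kp_k/n_k^2=1/n_k$. Clipping cannot increase the error. ∎

### A.3 Proof of Theorem 4.3

**Lemma A.3 (Loss within stages).** $T\,\mathbb E\mathcal L\le22008\,\mathbb EW+70\Psi$.

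*Proof.* An idle stage makes no queries and has total error at most $2^k=w_k$.

Consider a non-idle stage of index $k$. Its expected number of queries is at most $n_k(1+\sum_j2^{-j/4})\le8n_k$. Their expected cost is at most $8w_k$.

Fix a candidate $m$ and put $v_t=\mu_t^m-x^m$. Let $S^m$ consist of the realized rounds of the stage up to and including the first rejection of $m$, or all of them if $m$ is not rejected. Candidate $m$ is reported only on $S^m$, with error at most $|v_t|$. It therefore suffices to bound $\sum_{S^m}|v_t|$ for each $m$.

*Step 1: few bad blocks survive.* Call a block $B$ *bad* if $D_B(v)>\theta_B+\sqrt{|B|}$. This property is determined at the start of the stage. Singletons are never bad, since $|v_t|\le2$.

By Lemma A.1(c), a bad block of depth $j$ is marked and has $D_B(C^m-x^m)>\theta_B$ with probability at least $\frac34p_k2^{-j/4}$. These events are independent across the blocks of depth $j$. The set $S^m$ ends no later than the first block for which the event occurs. Comparing with a geometric variable, the number $N_j$ of bad depth-$j$ blocks contained in $S^m$ satisfies
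$$\mathbb EN_j\le\tfrac43\,2^{j/4}/p_k .$$

*Step 2: a partition into good blocks.* Call a block *good* if it is contained in $S^m$ and is not bad. The maximal good blocks partition $S^m$. Let $M_j$ count those of depth $j$. Clearly $M_0\le1/p_k$.

The parent of a maximal good block of depth $j+1$ is either a bad block contained in $S^m$ or a block that crosses the end of $S^m$. At most one depth-$j$ block crosses that end, and at most one of its children is good. Hence $M_{j+1}\le2N_j+1$, and for every $j$,
$$\mathbb EM_j\le4\cdot2^{j/4}/p_k. \tag{4}$$

*Step 3: the error on a good block.* Let $J$ be a block contained in some $I\in\mathcal I$. On $J$,
$$v_t-e_t=(m_I-m)G_t+b_I-x^m$$
is an affine function of $G_t$. Its sign is determined by a threshold on $G_t$, so $\|v-e\|_J=\sum_J|v_t-e_t|$. It follows that
$$\sum_J|v_t|\le\|v\|_J+2\sum_J|e_t|. \tag{5}$$

Now let $B$ be a good block of depth $j$. Partition each nonempty $I\cap B$ into the maximal blocks it contains. There are at most two of each length, so the square roots of their lengths sum to at most
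$$\frac{2\sqrt{|I\cap B|}}{1-2^{-1/2}}\le7\sqrt{|I\cap B|}.$$
Together these blocks form a partition allowed in the definition of $D_B$. At most two intervals $I$ meet $B$ without being contained in it. Summing (5) gives
$$\begin{aligned}\sum_B|v_t|&\le D_B(v)+35\sum_I\sqrt{|I\cap B|}+2\sum_B|e_t|\\&\le119\sqrt{(j+1)|B|}+35\sum_{I\subseteq B}\sqrt{|I|}+2\sum_B|e_t|.\end{aligned} \tag{6}$$

*Step 4: summation.* Sum (6) over the maximal good blocks. By (4) and (2), the first term contributes, in expectation, at most
$$476\,\frac{\sqrt{n_k}}{p_k}\sum_j\sqrt{j+1}\,2^{-j/4}\le11000\,w_k .$$
For fixed $m$, the maximal good blocks of all stages are disjoint subsets of $[T]$. By (1) and (3), the other two terms of (6) total at most $35\Psi$ over the whole deployment.

Whether a stage begins in a given round is determined by the preceding history. We may therefore sum the conditional bounds over stages. Adding the two candidates and the query cost proves the lemma. ∎

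**Lemma A.4 (Total weight of stages).** $\mathbb EW\le11\Psi$.

*Proof.* Give each realized run $\mathcal R$ the *charge* $w_k$, where $k$ is the index of its last stage. The run completed stages $0,\dots,k-1$ and at least one further round, so $|\mathcal R|\ge2^k$. By (2), $\sum_{i\le k}w_i\le4w_k$. Thus, if $U$ is the total charge,
$$W\le4U\le4T. \tag{7}$$
We divide the runs into three types.

*Type 1: the run contains the last round of some $I\in\mathcal I$.* By subadditivity, its charge is at most $w(|\mathcal R|)\le\sum_{I:\,I\cap\mathcal R\ne\emptyset}w(|I|)$. A run of this type that meets an interval $I$ contains its first or its last round. Each $I$ therefore meets at most two such runs. Their total charge is at most $2\sum_Iw(|I|)$.

Every other run lies in a single $I$ and ends with a restart.

*Type 2: the run is not of Type 1, and $\varepsilon_k\le\sigma_I$.* Its charge is $2^k\varepsilon_k\le|\mathcal R|\sigma_I$. The total charge of these runs is at most $\sum_I|I|\sigma_I$.

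*Type 3: the run is not of Type 1, and $\varepsilon_k>\sigma_I$.* Candidate $m=m_I$ was rejected on a marked block $B$, of some depth $j$, contained in the last realized stage. A singleton never causes a rejection, so $k\ge1$. Let $S'\subseteq I$ be the preceding stage. On $B$,
$$C_t^m-x^m=\xi_t+(\bar\mu_{S'}^m-x^m)+(b_I-\bar\mu_{S'}^m)+e_t .$$
Apply Lemma A.1(a), split $\theta_B$ into four equal parts, and use $|B|\le n_k$. At least one of the following holds:

- (a) $D_B(\xi)>12\sqrt{(j+1)|B|}$;
- (b) $|x^m-\bar\mu^m_{S'}|>12/\sqrt{n_k}$;
- (c) $|\bar\mu^m_{S'}-b_I|>12/\sqrt{n_k}$;
- (d) $\sum_B|e_t|>12\sqrt{|B|}$.

We bound the charge from each cause.

*Cause (a).* A non-idle stage has, in expectation, $2^{3j/4}$ marked blocks of depth $j$. By Lemma A.1(b), the probability that any marked block in its planned interval satisfies (a) is at most
$$\sum_j2^{3j/4}e^{-288(j+1)}\le\frac1{144}.$$
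Summing over all stages, the expected charge is at most $\mathbb EW/144$.

*Cause (b).* Condition on the start of any stage of index $k-1$. By Lemma A.2, each offset computed from its planned interval has error above $12/\sqrt{n_k}$ with probability at most $n_k/(144n_{k-1})\le2/144$. There are two offsets, and the charge of the following stage is $w_k\le2w_{k-1}$. Summing over all stages, the expected charge is at most $8\,\mathbb EW/144$.

*Cause (c).* Cauchy–Schwarz gives $\sum_{S'}e_t^2>144\cdot2^{k-1}/n_k=72/p_k$. In particular $\sigma_I>0$. By (2), $w_kp_k\le1/\varepsilon_k<1/\sigma_I$, so
$$w_k\le\frac1{72}\sum_{S'}q_t .$$
The stages $S'$ of different runs are disjoint. The total charge is at most $\frac2{144}\sum_tq_t$.

*Cause (d).* Cauchy–Schwarz gives $\sum_Be_t^2>144$. As in the previous case,
$$w_k\le\frac1{144\,p_k}\sum_Bq_t .$$
We bound the total charge by summing the right side over all marked blocks contained in realized stages. Given the history before a stage, whether it reaches the last round of $B$ depends only on outcomes and on the marks of blocks that end strictly earlier. This event is independent of the mark of $B$. In expectation, we may therefore replace the indicator of that mark by $p_k2^{-j/4}$. For each $j$, the depth-$j$ blocks contained in realized stages are disjoint. The expected charge is at most
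$$\frac1{144}\sum_j2^{-j/4}\sum_tq_t\le\frac7{144}\sum_tq_t .$$

Adding the three types and using (3),
$$\mathbb EU\le2\sum_Iw(|I|)+\frac{17}{16}\sum_I|I|\sigma_I+\frac{\mathbb EW}{16}\le2\Psi+\frac{\mathbb EW}{16}.$$
By (7), $\mathbb EW$ is finite and $\mathbb EW\le8\Psi+\mathbb EW/4$. Hence $\mathbb EW\le11\Psi$. ∎

Lemmas A.3 and A.4 give $T\,\mathbb E\mathcal L\le A\Psi$, which is Theorem 4.3. ∎

### A.4 Proof of Theorem 4.1

#### Part (i)

If $P\in\mathbf{Lip}(d)$, then $|\mu_s-\mu_t|\le d_{\rm TV}(P_s,P_t)\le d(s,t)$. Taking $m=0$ gives $\sigma_I\le d(I)$ for every interval. Apply Theorem 4.3. ∎

#### Part (ii)

It suffices to treat hinge risk, because MAE dominates hinge risk with $\rho=1/2$.

*Step 1: select intervals.* Construct a partition $I_1,\dots,I_N$ of $[T]$ from left to right, each time taking the longest interval with $d(I_i)\le\varepsilon(|I_i|)$. A singleton always qualifies. Write $\ell_i=|I_i|$, $s_i=\min I_i$ and $\Sigma=\sum_iw(\ell_i)$. Then
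$$\Phi(d)\le2\Sigma,\qquad d(s_i,s_{i+1})>\varepsilon(\ell_i+1)\quad(i<N). \tag{8}$$

Call $i$ *regular* if each of its existing neighbors $i'=i\pm1$ has $\ell_{i'}\le16\ell_i$. By (1), an irregular index has a neighbor with $w(\ell_{i'})\ge4w(\ell_i)$. Each index is a neighbor of at most two others, so irregular indices contribute at most $\Sigma/2$ to $\Sigma$. Consequently, the set $H$ of regular indices in some residue class modulo $3$ satisfies
$$\sum_{i\in H}w(\ell_i)\ge\frac\Sigma6\ge\frac{\Phi(d)}{12}. \tag{9}$$
For $i\in H$, let $V_i=I_{i-1}\cup I_i\cup I_{i+1}$, omitting intervals that do not exist. These sets are disjoint, and $|V_i|\le33\ell_i$.

*Step 2: construct drifts.* For $i\in H$, put $\delta_i=\varepsilon(\ell_i)$, $h_i=\gamma\delta_i/40$, and
$$\psi_i(t)=\Big(h_i-\tfrac12\min_{s\in I_i}d(s,t)\Big)_+ .$$
This function equals $h_i$ on $I_i$ and is $\frac12$-Lipschitz with respect to $d$.

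It also vanishes outside $V_i$. Indeed, if $s\in I_i$ and $t\notin V_i$, the interval between them contains $[s_{i'},s_{i'+1}]$ for a neighbor $i'<N$ of $i$. By monotonicity of $d$, (8) and (1),
$$d(s,t)\ge\varepsilon(17\ell_i)\ge\delta_i/5\ge2h_i .$$

For $z\in\{-1,1\}^H$, define
$$\mu_t(z)=\rho+\sum_{i\in H}z_i\psi_i(t).$$
These values lie in $[\gamma/2,1-\gamma/2]$. For any $s,t$, at most two of the $\psi_i$ are nonzero at $s$ or $t$, so $|\mu_s(z)-\mu_t(z)|\le d(s,t)$.

Draw $X_t$ from any fixed law and, independently, draw $C_t\sim\mathrm{Bern}(\mu_t(z))$. Set $Y_t=f(X_t)$ if $C_t=1$, and $Y_t=1-f(X_t)$ otherwise. Then $d_{\rm TV}(P_s,P_t)=|\mu_s(z)-\mu_t(z)|$, so $P\in\mathbf{Lip}(d)$. The features, and any detector computed from them, carry no information about $z$.

*Step 3: each sign forces a loss.* Fix $i\in H$ and all signs except $z_i$. Let $\mathbb P_+$ and $\mathbb P_-$ be the two laws of the full transcript, including the policy's randomness. Let $K_i$ be the number of queries in $V_i$, and put $\Lambda_i=cK_i+\sum_{t\in I_i}r_t$. We claim that
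$$\tfrac12(\mathbb E_+\Lambda_i+\mathbb E_-\Lambda_i)\ge\frac{\gamma\,w(\ell_i)}{160}. \tag{10}$$

Only the labels in $V_i$ have different conditional laws under $\mathbb P_+$ and $\mathbb P_-$. Bernoulli laws satisfy $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. Each queried label in $V_i$ therefore contributes divergence at most $16h_i^2/\gamma\le\delta_i^2/200$. By the chain rule,
$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le\frac{\delta_i^2}{200}\,\mathbb E_+K_i .$$

Suppose that $\mathbb E_+K_i\le33/\delta_i^2$. Pinsker's inequality gives $d_{\rm TV}(\mathbb P_+,\mathbb P_-)\le1/2$. For every $t\in I_i$,
$$\mathbb E_+r_t+\mathbb E_-r_t=h_i\big(\mathbb P_+(\hat\mu_t<\rho)+\mathbb P_-(\hat\mu_t\ge\rho)\big)\ge h_i/2 .$$
Summing over $I_i$ gives (10).

Suppose instead that $\mathbb E_+K_i>33/\delta_i^2$. Since $K_i\le33\ell_i$, we have $\delta_i>\ell_i^{-1/2}$. The definition of $\varepsilon$ then forces $\delta_i\le(c/\ell_i)^{1/3}$. Hence $c\,\mathbb E_+K_i\ge33\ell_i\delta_i=33w(\ell_i)$, and (10) holds again.

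Finally, $T\mathcal L\ge\sum_{i\in H}\Lambda_i$ because the $V_i$ are disjoint. Averaging over uniform $z$ and applying (9) and (10) gives $T\,\mathbb E\mathcal L\ge\gamma\Phi(d)/1920$. ∎

**Remark A.5 (Known initial accuracy).** Delete from $H$ the index, if any, for which $1\in V_i$. Every constructed instance then has initial accuracy $\rho$, so revealing this value gives no information. The sum in (9) decreases by at most $w(T)$. The lower bound thus decreases by at most $\gamma\varepsilon(T)/160$, which vanishes as $T\to\infty$.

#### Part (iii)

Let
$$F_\beta(\Delta)=\min_{\ell\in[T]}\{\varepsilon(\ell)+\Delta(\ell-1)^\beta\}.$$
Every interval $I$ contributes at least $|I|F_\beta(\Delta)$ to the sum defining $\Phi(d)$. Conversely, cutting $[T]$ into $\lceil T/\ell\rceil$ intervals of length at most $\ell$ gives
$$\sum_Iw(|I|)\le2T\varepsilon(\ell). \tag{11}$$
Hence $F_\beta(\Delta)\le\Phi(d)/T\le2F_\beta(\Delta)$.

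It remains to show that $F_\beta(\Delta)\asymp\Gamma_\beta(\Delta)$. This is immediate if $\Delta=0$. Otherwise, set
$$\eta=\min\Big\{1,\max\big\{(c^\beta\Delta)^{\frac1{3\beta+1}},\Delta^{\frac1{2\beta+1}}\big\}\Big\},\qquad L=\max\{\eta^{-2},c\eta^{-3}\}\ge1 .$$
Then $\varepsilon(L)=\eta$. Also $\Delta L^\beta\ge\eta$, with equality if $\eta<1$.

For the upper bound, choose $\ell=\min\{T,\lceil L\rceil\}$ if $\eta<1$, and $\ell=1$ if $\eta=1$. This gives $F_\beta(\Delta)\le2\eta+\varepsilon(T)$.

For the lower bound, $\ell\le2L$ implies $\varepsilon(\ell)\ge\eta/\sqrt2$, while $\ell>2L$ implies $\Delta(\ell-1)^\beta\ge\eta$. In both cases $\varepsilon(\ell)\ge\varepsilon(T)$. Therefore $F_\beta(\Delta)\asymp\eta+\varepsilon(T)\asymp\Gamma_\beta(\Delta)$. ∎

### A.5 Proofs of the Corollaries

**Corollary 4.2.** With $c=\epsilon^4/\Delta$, each of the four terms in $\Gamma_1(\Delta)$ is at most $\epsilon$. Thus $c\,\mathbb EQ+\mathbb ER=O(\epsilon)$, which gives both upper bounds.

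For the converse, Theorem 4.1(ii) and (iii) provide $\kappa>0$ such that every policy has worst-case loss at least $2\kappa\min\{1,(c\Delta)^{1/4}\}$ at every price $c$. Evaluate the given policy at $c=\epsilon^4/(\kappa^4\Delta)$. Then $c\sup_P\mathbb E_PQ+\epsilon\ge2\epsilon$, which is the claim. ∎

**Corollary 4.4.** We apply Theorem 4.3, together with $F_1\asymp\Gamma_1$.

(i) Use the partition in (11). A standard deviation is at most half the range, and is zero on a singleton. Hence $|I|\sigma_I$ is at most $\ell-1$ times the variation of $\mu$ within $I$. It follows that $\sum_I|I|\sigma_I\le(\ell-1)\Delta T$. Now minimize over $\ell$.

(ii) Use each constant stretch as one interval, and cut the drifting stretch into $\lceil\alpha T/\ell\rceil$ intervals of length at most $\ell$. The sum in Theorem 4.3 is at most $3w(T)+\alpha T(\varepsilon(\ell)+\Delta(\ell-1))$. Minimize over $\ell$.

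(iii) Here $\sigma_I\le\min\{\Delta,\Delta'\}(|I|-1)$, so the partition in (11) gives the bound.

The class in (i) contains $\mathbf{Lip}(\Delta)$. The class in (iii) contains $\mathbf{Lip}(\min\{\Delta,\Delta'\})$ with $G\equiv0$. Optimality follows from Theorem 4.1(ii) and (iii). ∎

**Corollary 4.5.** On any interval, the range of $\mu$ is at most the range of the partial sums of $\zeta$. To see this, suppose that $s<t$ and $\mu_t>\mu_s$. Let $u$ be the last round in $[s,t]$ with $\mu_u\le\mu_s$. No clipping at $0$ occurs in $(u,t]$, so
$$\mu_t-\mu_s\le\mu_t-\mu_u\le\sum_{u<i\le t}\zeta_i .$$
Decreases are handled symmetrically.

Doob's $L^2$ inequality now gives $\mathbb E\sigma_I\le4\Delta\sqrt{(|I|-1)/3}$. Condition on $\mu$, apply Theorem 4.3 with the partition in (11), and take expectations. Minimizing over $\ell$ gives
$$\mathbb E\mathcal L=O(F_{1/2}(\Delta))=O(\Gamma_{1/2}(\Delta)).$$
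As $T\to\infty$, this is $O(c^{1/5}\Delta^{2/5}+\Delta^{1/2})$, which is $O(\Delta^{2/5})$ for $c,\Delta\le1$. ∎
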